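# Max-plus roots and the embedding problem for differential Riccati equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The max-plus fundamental solution of a controllable, time-invariant differential Riccati equation (DRE) in $n$ states is a semigroup of symmetric $2n\times2n$ matrices, indexed by the time horizon. This paper asks which matrices occur in this way, when the constant term of the DRE may have any sign. A matrix is shown to occur if and only if its off-diagonal block is invertible and it admits an infinite sequence of successive max-plus square roots. Having roots of every order, which is Kingman's criterion for Markov chains, turns out to be strictly weaker. Among matrices with invertible off-diagonal block, that criterion suffices if $n\le2$ or if the max-plus square is finite, but an explicit example shows that it fails for every $n\ge3$. Deciding whether a given rational matrix occurs is shown to be NP-hard.

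## I. INTRODUCTION

Finite horizon linear quadratic control leads to the differential Riccati equation (DRE)

$$\dot P_t=A'P_t+P_tA+P_tBB'P_t+Q,\tag{1}$$

in which $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, and $Q$ is symmetric. McEneaney [1] used max-plus methods to represent the solutions of such an equation by a single family of matrices. For $Q=C'C$, Dower and Zhang [2] constructed a primal space family $\{\Lambda_t\}$ of symmetric $2n\times2n$ matrices, which obeys $\Lambda_{t+s}=\Lambda_t\circledast\Lambda_s$ for a max-plus product $\circledast$. Long horizons can then be reached by repeated squaring, and the family can be written as $\Lambda_t=(\Lambda_1)^{\circledast t}$.

The fractional powers in [1], [2] are defined by way of the DRE, which supplies the roots of $\Lambda_1$. This raises a converse question. Given only a matrix $\Lambda$, does the existence of $\circledast$-roots force $\Lambda=\Lambda_1$ for some DRE (1)? A matrix of the form $\Lambda_1$ is called *embeddable*, and one with roots of every order is called *infinitely divisible*.

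Analogy with probability suggests a positive answer. Kingman [3] proved that a nonsingular, infinitely divisible stochastic matrix embeds in a continuous time Markov chain. Dani and McCrudden [4] proved the corresponding statement for probability measures on connected linear Lie groups. Closer to the present setting, Lawson and Lim [5] studied DREs through Lie semigroup theory. Georgiou and Lindquist [6] gave logarithm and root tests for lifting a stable Gauss–Markov model to a finer time scale, which corresponds to $Q=0$ with $A$ stable. Yakovenko [7] has recently found obstructions to embedding discrete time Bellman operators in continuous time. No characterization of embeddable quadratic kernels of arbitrary signature appears to be available.

In this paper, the analogy is shown to fail, and the correct criterion is identified. Call $\Lambda$ *regular* if its off-diagonal block is invertible. The results are as follows.

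1. A matrix is embeddable if and only if it is regular and repeated squaring can be reversed indefinitely from it (Theorem III.3).
2. A regular, infinitely divisible matrix is embeddable if $\Lambda\circledast\Lambda$ is finite, if its symplectic matrix is nonderogatory, or if $n\le2$ (Theorem III.4).
3. For every $n\ge3$, some regular, infinitely divisible matrix is not embeddable (Theorem IV.1).
4. Embeddability and infinite divisibility are NP-hard to decide (Theorem V.1).

Passing from a compact family of roots to a one-parameter semigroup is a classical strategy in probability, see [4], [8]. The difficulty here is that the roots need not be compact. Result 4 is a counterpart of the theorem of Cubitt, Eisert and Wolf [9] for Markov chains and quantum channels, and shares their idea of encoding truth values in branches of the logarithm.

Section II collects the required facts about fundamental solutions. The embedding theorems are given in Section III, the counterexample in Section IV, and the hardness result in Section V. Section VI concludes, and the longer proofs appear in the appendices.

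The symmetric $n\times n$ matrices are denoted by $\mathbb S^{n\times n}$ and carry the semidefinite order. A prime denotes transposition, $\|\cdot\|$ is the spectral norm, and $e_j$ is the $j$th unit vector. The $n\times n$ blocks of $U\in\mathbb R^{2n\times2n}$ are written $U^{11},U^{12},U^{21},U^{22}$. A matrix is *nonderogatory* if each of its complex eigenspaces is one-dimensional.

## II. MAX-PLUS AND SYMPLECTIC FUNDAMENTAL SOLUTIONS

### A. Quadratic kernels and their roots

Each $\Lambda\in\mathbb S^{2n\times2n}$ defines a kernel

$$G_\Lambda(x,y)\doteq\tfrac12x'\Lambda^{11}x+x'\Lambda^{12}y+\tfrac12y'\Lambda^{22}y .$$

The product $\Lambda\circledast\hat\Lambda$ is *finite* if $\sup_\eta\{G_\Lambda(x,\eta)+G_{\hat\Lambda}(\eta,y)\}<\infty$ for all $x,y$. The supremum is then a quadratic kernel, and $\Lambda\circledast\hat\Lambda$ denotes its matrix. This agrees with the operation in [2].

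A matrix $\Gamma\in\mathbb S^{2n\times2n}$ is a *root of order $k$* of $\Lambda$ if $\Gamma^{\circledast k}=\Lambda$, that is, if

$$G_\Lambda(z_0,z_k)=\sup_{z_1,\dots,z_{k-1}}\mathcal J_\Gamma(z),\qquad \mathcal J_\Gamma(z)\doteq\sum_{j=1}^kG_\Gamma(z_{j-1},z_j),\tag{2}$$

for all $z_0,z_k\in\mathbb R^n$. All lower powers of $\Gamma$ are then finite.

For regular $\Lambda$, the relations

$$p=\nabla_xG_\Lambda(x,y),\qquad q=-\nabla_yG_\Lambda(x,y)\tag{3}$$

define a symplectic matrix $\Phi(\Lambda):(y,q)\mapsto(x,p)$. The map $\Phi$ is a homeomorphism onto the set of symplectic $S$ with $S^{12}$ invertible. Its inverse is given by

$$\Lambda^{11}=S^{22}(S^{12})^{-1},\qquad\Lambda^{21}=-(S^{12})^{-1},\qquad\Lambda^{22}=(S^{12})^{-1}S^{11}.\tag{4}$$

**Lemma II.1.** *A finite product is regular if and only if both factors are. For regular $\Lambda,\hat\Lambda$, the product is finite if and only if $W\doteq-(\Lambda^{22}+\hat\Lambda^{11})>0$. In that case,*

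$$\Lambda\circledast\hat\Lambda=\begin{bmatrix}\Lambda^{11}+\Lambda^{12}W^{-1}\Lambda^{21}&\Lambda^{12}W^{-1}\hat\Lambda^{12}\\ \hat\Lambda^{21}W^{-1}\Lambda^{21}&\hat\Lambda^{22}+\hat\Lambda^{21}W^{-1}\hat\Lambda^{12}\end{bmatrix},\tag{5}$$

*and $\Phi(\Lambda\circledast\hat\Lambda)=\Phi(\Lambda)\Phi(\hat\Lambda)$.*

*Proof.* The supremum is finite exactly when $W\ge0$ and $\Lambda^{21}x+\hat\Lambda^{12}y$ lies in the range of $W$. It is then given by (5), with a pseudo-inverse in place of $W^{-1}$. A regular factor therefore forces $W>0$, and a regular product forces regular factors. Stationarity in $\eta$ equates the vector $q$ of the first factor in (3) with the vector $p$ of the second, which gives the last assertion. ∎

Two matrices are called *equivalent* if their kernels are related by

$$G(x,y)\ \mapsto\ G(Lx,Ly)+\tfrac12x'Mx-\tfrac12y'My,\tag{6}$$

with $L$ invertible and $M$ symmetric. This transformation respects $\circledast$, and it conjugates $\Phi(\Lambda)$ by a block lower triangular symplectic matrix. An equivalence class is determined by the pair $(\Lambda^{12},\Lambda^{11}+\Lambda^{22})$ up to simultaneous congruence.

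### B. Optimal control problem

The symplectic fundamental solution of (1) is

$$\Sigma_t\doteq\exp(\mathcal Ht),\qquad\mathcal H\doteq\begin{bmatrix}-A&-BB'\\Q&A'\end{bmatrix}.\tag{7}$$

As the input dimension $m$ is unrestricted, $\mathcal H$ ranges over all real Hamiltonian matrices with $\mathcal H^{12}\le0$. The max-plus kernel of (1) is

$$G_t(x,y)\doteq\sup_{w\in\mathscr L_2}\Big\{\int_0^t\big(\tfrac12x_s'Qx_s-\tfrac12|w_s|^2\big)ds\ \Big|\ \dot x_s=Ax_s+Bw_s,\ x_0=x,\ x_t=y\Big\}.$$

DRE (1) is called *admissible on $[0,\tau]$* if $(A,B)$ is controllable and at least one symmetric solution exists on $[0,\tau]$. This is a finite horizon form of the assumptions in [2]. The next lemma is standard, cf. [2], [10].

**Lemma II.2.** *DRE (1) is admissible on $[0,\tau]$ if and only if $\Sigma_t^{12}$ is invertible for all $t\in(0,\tau]$. In that case $G_t=G_{\Lambda_t}$ for these $t$, where $\Lambda_t\doteq\Phi^{-1}(\Sigma_t)$, and $\Lambda_{t+s}=\Lambda_t\circledast\Lambda_s$ for $t+s\le\tau$.*

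*Proof.* See Appendix A. ∎

Formally, $\Lambda$ is *embeddable* if $\Lambda=\Lambda_1$ for some DRE (1) that is admissible on $[0,1]$. Other horizons reduce to this one by rescaling time. By Lemma II.2, an embeddable matrix is regular and infinitely divisible, and embeddability is preserved by (6).

**Remark II.3.** The translation by $M$ in (6) can change the sign of $Q$. No criterion phrased in terms of $\circledast$ alone can therefore detect that sign, which is why $Q$ is unrestricted in (1). Note also that an embedding need not be unique. For $n=2$, let

$$J\doteq\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad B=I,\qquad Q=0 .$$

The choices $A=0$ and $A=2\pi J$ give $G_t(x,y)=-|y-e^{At}x|^2/(2t)$. They share $\Lambda_1$, but not $\Lambda_{1/2}$.

## III. EMBEDDING THEOREMS

The construction of a DRE from roots has two steps. The first bounds the intermediate powers of a root independently of its order. The second extracts a generator from such a bound.

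**Lemma III.1.** *Let $\Lambda$ be regular, and suppose that $\Lambda^{11}+\Lambda^{22}<0$ or that $\Phi(\Lambda)$ is nonderogatory. Then there exist $c$ and $k_0$ such that every root $\Gamma$ of $\Lambda$ of order $k\ge k_0$ satisfies*

$$\|\Phi(\Gamma)^j\|\le c,\qquad0\le j\le k.\tag{8}$$

*Proof.* See Appendix B. ∎

**Lemma III.2.** *Let $\Lambda$ be regular. If $\Lambda$ has roots of arbitrarily large even order that satisfy (8) with a common constant $c$, then $\Lambda$ is embeddable.*

*Proof.* See Appendix C. ∎

These lemmas give a characterization of embeddability that is valid in every dimension.

**Theorem III.3.** *For $\Lambda\in\mathbb S^{2n\times2n}$, the following are equivalent:*

1. *$\Lambda$ is embeddable;*
2. *$\Lambda$ is regular, and there is a sequence with $\Gamma_0=\Lambda$ and $\Gamma_{i+1}\circledast\Gamma_{i+1}=\Gamma_i$ for all $i\ge0$;*
3. *$\Lambda$ is regular, and some square root of $\Lambda$ has roots of arbitrarily large order.*

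*Proof.* For 1) ⇒ 2), take $\Gamma_i=\Lambda_{2^{-i}}$. For 2) ⇒ 3), take the square root $\Gamma_1$.

Suppose that 3) holds with square root $\Theta$. By Lemma II.1, $\Theta$ is regular and $\Theta^{11}+\Theta^{22}<0$, so Lemma III.1 applies to $\Theta$. A root $\Gamma$ of $\Theta$ of large order $k$ therefore satisfies $\|\Phi(\Gamma)^j\|\le c^2$ for $0\le j\le2k$. As $\Gamma$ is a root of $\Lambda$ of even order $2k$, Lemma III.2 yields 1). ∎

In Theorem III.3, the roots must pass through a common square root. The next result gives three situations in which no such compatibility is needed.

**Theorem III.4.** *Let $\Lambda\in\mathbb S^{2n\times2n}$ be regular, and suppose that at least one of the following holds:*

- *(a) $\Lambda\circledast\Lambda$ is finite, that is, $\Lambda^{11}+\Lambda^{22}<0$;*
- *(b) $\Phi(\Lambda)$ is nonderogatory;*
- *(c) $n\le2$.*

*Then $\Lambda$ is embeddable if and only if it has roots of infinitely many even orders. In particular, it is embeddable if and only if it is infinitely divisible.*

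*Proof.* Necessity follows from Lemma II.2. Under (a) or (b), sufficiency follows from Lemmas III.1 and III.2. If $n=1$, then $\Phi(\Lambda)^{12}\ne0$ implies (b). The case $n=2$ is treated in Appendix D. ∎

Case (a) settles the question for semigroups that, like those of [2], are defined on all horizons.

**Corollary III.5.** *A matrix $\Lambda$ equals $\Lambda_1$ for some DRE (1) that is admissible on every interval $[0,\tau]$ if and only if $\Lambda$ is regular, is infinitely divisible, and has finite powers of every order.*

*Proof.* Necessity follows from Lemma II.2. Conversely, Theorem III.4(a) provides a DRE that is admissible on $[0,1]$. For $j\in\mathbb N$ and $s\in(0,1]$, finiteness of $\Lambda^{\circledast(j+1)}$ implies that of $\Lambda^{\circledast j}\circledast\Lambda_s$. By Lemma II.1, this product is regular, with symplectic matrix $\Sigma_{j+s}$. Hence $\Sigma_t^{12}$ is invertible for all $t>0$. ∎

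## IV. EXAMPLE – ROOTS OF EVERY ORDER, BUT NO DRE

For $n=3$, define $\Lambda_\star$ by the kernel

$$G_{\Lambda_\star}(x,y)\doteq-6\Big(y_1-x_1-\frac{x_2+y_2}{2}\Big)^2-\frac{(x_3+y_3)(y_2-x_2)}{2}+\frac{(x_3+y_3)^2}{8}.\tag{9}$$

This kernel couples a double integrator to a harmonic oscillator that runs for half a period. The coupling can be made arbitrarily weak within the equivalence class of $\Lambda_\star$. A root of any fixed order survives a sufficiently weak coupling, whereas the condition $BB'\ge0$ is destroyed by every nonzero one.

**Theorem IV.1.** *The matrix $\Lambda_\star$ is regular and infinitely divisible, but it is not embeddable. Matrices with these properties exist for every $n\ge3$.*

*Proof.* *Step 1: the symplectic matrix.* Let $\mathcal H_0$ be the matrix (7) with $A=e_1e_2'$, $BB'=\operatorname{diag}(0,1,\pi)$ and $Q=\operatorname{diag}(0,0,\pi)$. Its flow is

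$$\dot x_1=-x_2,\quad\dot x_2=-p_2,\quad\dot p_2=p_1,\quad\dot p_1=0,\qquad\dot x_3=-\pi p_3,\quad\dot p_3=\pi x_3 .$$

On $\mathscr E\doteq\{x_3=p_3=0\}$, the matrix $\mathcal H_0$ is a single nilpotent Jordan block. On the $(x_3,p_3)$-plane, $\exp\mathcal H_0=-I$.

Let $U_\epsilon$ be the symplectic shear that replaces $(x_2,x_3)$ with $(x_2+\epsilon p_3,\ x_3+\epsilon p_2)$. Then $\Sigma\doteq U_1\exp(\mathcal H_0)U_1^{-1}$ maps $(y,q)$ to

$$\begin{aligned}x_1&=y_1-y_2+\tfrac16q_1+\tfrac12q_2+q_3,&\qquad p_1&=q_1,\\x_2&=y_2-\tfrac12q_1-q_2-2q_3,&p_2&=q_1+q_2,\\x_3&=-y_3+q_1+2q_2,&p_3&=-q_3.\end{aligned}\tag{10}$$

Put $a\doteq y_1-x_1-\frac12(x_2+y_2)$, $b\doteq\frac12(x_3+y_3)$ and $d\doteq y_2-x_2$. Applied to (9), the relations (3) read

$$p=\big(12a,\ b+6a,\ \tfrac12(b-d)\big),\qquad q=\big(12a,\ b-6a,\ \tfrac12(d-b)\big).$$

These vectors satisfy (10) identically. Hence $x$ is determined by $(y,q)$, so that $\Lambda_\star$ is regular and $\Phi(\Lambda_\star)=\Sigma$.

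*Step 2: no embedding.* Suppose that $\exp\mathcal H=\Sigma$ with $\mathcal H$ of the form (7). The matrix $U_1^{-1}\mathcal HU_1$ commutes with $\exp\mathcal H_0$, and so preserves its generalized eigenspace $\mathscr E$. Its restriction to $\mathscr E$ commutes with a single Jordan block, and is therefore a real scalar plus a nilpotent matrix. The scalar must be zero. As a unipotent matrix has only one nilpotent logarithm, $U_1^{-1}\mathcal HU_1=\mathcal H_0$ on $\mathscr E$.

The vector $(x,p)=(0,e_1)$ lies in $\mathscr E$ and is fixed by $U_1$. Consequently,

$$\mathcal H(0,e_1)=U_1\mathcal H_0(0,e_1)=U_1(0,e_2)=(e_3,e_2).$$

This says that $BB'e_1=-e_3$. But then $|B'e_1|^2=-e_1'e_3=0$, so that $BB'e_1=0$, a contradiction.

*Step 3: roots of every order.* Fix $k\ge2$, and put $S_\epsilon\doteq U_\epsilon\exp(\mathcal H_0/k)U_\epsilon^{-1}$. As $S_0^{12}$ is invertible, $\Gamma_\epsilon\doteq\Phi^{-1}(S_\epsilon)$ is defined and continuous for small $\epsilon$.

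For $\epsilon\ne0$, let $D_\epsilon$ replace $(x_3,p_3)$ with $(\epsilon x_3,p_3/\epsilon)$. This matrix commutes with $\exp\mathcal H_0$ and satisfies $D_\epsilon U_1D_\epsilon^{-1}=U_\epsilon$. Hence

$$S_\epsilon^k=D_\epsilon\Sigma D_\epsilon^{-1}.\tag{11}$$

Consider the quadratic form $\mathcal J_{\Gamma_\epsilon}$ of (2) on the $3k$-dimensional space of sequences with $z_0=-z_k$. By (3), a sequence is stationary exactly when there are vectors $p_j$ with

$$(z_{j-1},p_{j-1})=S_\epsilon(z_j,p_j),\quad1\le j\le k,\qquad p_0=-p_k.\tag{12}$$

The null space of the form is thus isomorphic to $\ker(S_\epsilon^k+I)$. It has dimension two for every small $\epsilon$, including $\epsilon=0$, because $S_\epsilon^k$ is similar to $\exp\mathcal H_0$.

At $\epsilon=0$ the form splits into two parts. The double integrator part is nonpositive, as its running payoff is $-\frac12|w|^2$. With $\zeta_j$ denoting the third entry of $z_j$, the oscillator part is

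$$\frac1{\sin(\pi/k)}\sum_{j=1}^k\big(\zeta_{j-1}\zeta_j-\cos(\pi/k)\,\zeta_j^2\big).$$

The shift on antiperiodic sequences is orthogonal, and its eigenvalues are the $k$th roots of $-1$. These have real part at most $\cos(\pi/k)$, so this part is also nonpositive.

The form therefore has $3k-2$ negative eigenvalues at $\epsilon=0$. They remain negative for small $\epsilon$, while the other two remain zero. Fix $\epsilon\ne0$ so small that the form is negative semidefinite.

If $z_0=z_k=0$ and $\mathcal J_{\Gamma_\epsilon}(z)=0$, semidefiniteness places $z$ in the null space. Then (12) gives $(S_\epsilon^k)^{12}p_k=0$. This block is invertible by (11), so $z=0$. Hence $\mathcal J_{\Gamma_\epsilon}$ is strictly concave in $z_1,\dots,z_{k-1}$, and $\Gamma_\epsilon^{\circledast k}$ is finite. By Lemma II.1 and (11), this power is equivalent to $\Lambda_\star$ through a scaling of the third state. Undoing the scaling in $\Gamma_\epsilon$ gives a root of $\Lambda_\star$ of order $k$.

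*Step 4: higher dimensions.* For $n>3$, add to (9) the kernel $G_1$ of the DRE with $A=-I$, $B=I$, $Q=0$ in the remaining $n-3$ variables. Roots are obtained as direct sums. The added symplectic matrix has eigenvalues $e^{\pm1}$, so $\mathscr E$ remains a generalized eigenspace and Step 2 is unchanged. ∎

**Remark IV.2.** By Theorem III.3, each square root of $\Lambda_\star$ has roots of only finitely many orders. In particular, $\Lambda_\star$ belongs to no $\circledast$-semigroup of matrices indexed by the dyadic rationals in $(0,1]$, even if continuity is not required.

## V. DECIDING EMBEDDABILITY

By Lemma II.2, an embedding of $\Lambda$ is a suitable Hamiltonian logarithm of $\Phi(\Lambda)$. The condition $\mathcal H^{12}\le0$ restricts the branches that may be used, as Hansen and Sargent [11] observed for sampled stochastic models. Deciding whether any branch remains is hard, even for concave kernels.

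**Theorem V.1.** *Given $n$ and a rational $\Lambda\in\mathbb S^{2n\times2n}$, it is NP-hard to decide whether $\Lambda$ is embeddable, and NP-hard to decide whether it is infinitely divisible. Both statements hold for kernels of the form*

$$G_\Lambda(x,y)=-\tfrac12(y-Tx)'V^{-1}(y-Tx),\tag{13}$$

*where $V>0$ and $T$ has distinct nonzero eigenvalues in the open unit disc. Embeddability remains NP-hard if the DRE is required to have $Q=0$ and $A$ Hurwitz.*

*Proof.* See Appendix E. ∎

**Remark V.2.** The last assertion places the hardness within the class of DREs considered in [2]. It also has a stochastic reading. An embedding of (13) with $Q=0$ amounts to $T=e^A$ and $V=\int_0^1e^{As}BB'e^{A's}ds$. It is therefore NP-hard to decide whether a stationary Gaussian autoregression of order one is a sampled Ornstein–Uhlenbeck process.

## VI. CONCLUSIONS

The max-plus fundamental solutions of admissible DREs can be recognized from the operation $\circledast$, as the regular matrices that admit an infinite sequence of successive square roots. For regular matrices, roots of every order suffice in one and two state dimensions, and in any dimension when the square is finite or the symplectic matrix is nonderogatory. They do not suffice in general from dimension three onward, and the associated decision problems are NP-hard. Matrices that are not regular never arise from (1), and their divisibility has not been studied here.

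## APPENDIX

### A. Proof of Lemma II.2

Let $P_t$ be a solution of (1) on $[0,\tau]$. Define $X_t$ and $N_t$ by

$$\dot X_t=-(A+BB'P_t)X_t,\quad X_0=I,\qquad N_t\doteq\int_0^tX_s^{-1}BB'(X_s')^{-1}ds .$$

Differentiation verifies that

$$\Sigma_t\begin{bmatrix}I&0\\P_0&I\end{bmatrix}=\begin{bmatrix}X_t&-X_tN_t\\P_tX_t&(X_t')^{-1}-P_tX_tN_t\end{bmatrix}.\tag{14}$$

Here $N_t$ is the reachability gramian on $[0,t]$ of $\dot x_s=(A+BB'P_{t-s})x_s+Bv_s$. Feedback does not alter the reachable set, so for $t>0$ it is positive definite exactly when $(A,B)$ is controllable. Admissibility thus makes $\Sigma_t^{12}=-X_tN_t$ invertible.

In that case, completion of squares with $v_s=w_s-B'P_{t-s}x_s$ gives

$$G_t(x,y)=\tfrac12x'P_tx-\tfrac12y'P_0y-\tfrac12(y-X_t^{-1}x)'N_t^{-1}(y-X_t^{-1}x).$$

By (4) and (14), this is the kernel of $\Phi^{-1}(\Sigma_t)$. The semigroup law follows by dynamic programming.

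Conversely, let $\Sigma_t^{12}$ be invertible on $(0,\tau]$, and put $\Lambda_t=\Phi^{-1}(\Sigma_t)$. Differentiating (4) gives $\dot\Lambda_t^{22}=\Lambda_t^{21}BB'\Lambda_t^{12}\ge0$. Choose $P_0<-\Lambda_\tau^{22}$. Then

$$\Sigma_t^{11}+\Sigma_t^{12}P_0=\Sigma_t^{12}(\Lambda_t^{22}+P_0)$$

is invertible on $(0,\tau]$. Hence $P_t=(\Sigma_t^{21}+\Sigma_t^{22}P_0)(\Sigma_t^{11}+\Sigma_t^{12}P_0)^{-1}$ solves (1) on $[0,\tau]$. By (14), $N_\tau$ is invertible, so $(A,B)$ is controllable. ∎

### B. Proof of Lemma III.1

Put $\Sigma\doteq\Phi(\Lambda)$ and $S\doteq\Phi(\Gamma)$, so that $S^k=\Sigma$.

Suppose first that $\Sigma$ is nonderogatory. As $S$ commutes with $\Sigma$, it is a polynomial in $\Sigma$. On each complex Jordan block, write $\Sigma=\mu U$ and $S=\lambda\tilde U$ with $U,\tilde U$ unipotent. Then $\lambda^k=\mu$ and $\tilde U^k=U$. On that block, $S^j=\lambda^j\exp(\frac jk\log U)$ with $|\lambda^j|=|\mu|^{j/k}$, which proves (8).

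Now suppose that $W\doteq-(\Lambda^{11}+\Lambda^{22})>0$. All constants and bounds below depend only on $\Lambda$. By Lemma II.1, the powers $\Gamma_j\doteq\Gamma^{\circledast j}$ are finite and regular for $1\le j\le2k$, and their diagonal blocks increase with $j$. Define

$$W_{i,j}\doteq-(\Gamma_i^{22}+\Gamma_j^{11}),\qquad d_j\doteq|\det(S^j)^{12}|=|\det\Gamma_j^{12}|^{-1}.$$

For $i+j\le2k$, Lemma II.1 gives $W_{i,j}>0$ and

$$d_{i+j}=d_i\,d_j\det W_{i,j}.\tag{15}$$

*Upper bound for $d_j$.* As $W_{j,1}$ decreases with $j$, so does $d_{j+1}/d_j$. Thus $j\mapsto\log d_j$ is concave on $\{1,\dots,2k\}$. The values $d_k$ and $d_{2k}$ depend only on $\Lambda$, and concavity gives

$$d_j\le d_k\,(d_k/d_{2k})^{1-j/k}\le c_1,\qquad1\le j\le k.\tag{16}$$

*Lower bound for $d_j$.* This step is an elementary estimate of Turán type. Let $\nu\doteq\binom{2n}n$, $k\ge k_0\doteq8\nu$, and $h\doteq\lfloor k/(4\nu)\rfloor$. Write $k=r+lh$ with $1\le r\le h$, and note that $l\le8\nu$.

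The determinant $\det(S^j)^{12}$ is a fixed entry of the $j$th power of the $\nu\times\nu$ compound matrix $\wedge^nS$. The eigenvalues of $S^h$ have modulus at most $\|\Sigma\|$. By the Cayley–Hamilton theorem for $\wedge^nS^h$, the sequence $i\mapsto\det(S^{r+ih})^{12}$ satisfies a monic linear recurrence of order $\nu$ with bounded coefficients. Applying it at most $8\nu$ times gives

$$d_k\le c_2\max_{0\le i<\nu}d_{r+ih}.$$

Each index on the right lies in $[1,k/4]$. Concavity of $\log d_j$ between the maximizing index and $k$ yields

$$d_j\ge c_3>0,\qquad k/4\le j\le k.\tag{17}$$

*Bound for $S^j$.* Let $k/4\le j\le k/2$. By (15)–(17), $\det W_{j,j}=d_{2j}/d_j^2$ is bounded. Moreover,

$$W_{j,j}=W+(\Lambda^{11}-\Gamma_j^{11})+(\Lambda^{22}-\Gamma_j^{22}),$$

in which $W>0$ is fixed and the other two terms are positive semidefinite. It follows that $W_{j,j}$, $\Gamma_j^{11}$ and $\Gamma_j^{22}$ are bounded. By (5),

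$$\Gamma_j^{12}W_{j,j}^{-1}\Gamma_j^{21}=\Gamma_{2j}^{11}-\Gamma_j^{11}\le\Lambda^{11}-\Gamma_j^{11},$$

so $\Gamma_j^{12}$ is bounded. Its determinant is bounded away from zero by (16). Hence $\Gamma_j$ lies in a fixed compact set of regular matrices, and $S^{\pm j}$ is bounded.

Finally, every integer in $[0,k/8]$ is a difference of two integers in $[k/4,k/2]$. Every integer in $[0,k]$ is a sum of at most sixteen integers in $[0,k/8]$. This proves (8). ∎

### C. Proof of Lemma III.2

By (6), it may be assumed that $\Lambda^{22}<0$. Let $\Sigma\doteq\Phi(\Lambda)$ and $\bar N\doteq-(\Lambda^{22})^{-1}>0$. Define the closed set

$$\mathscr C\doteq\{S\text{ symplectic}\mid S^{12}=-S^{11}N\text{ for some }N\text{ with }0\le N\le\bar N\}.$$

For $S\in\mathscr C$, the first block row $S^{11}[\,I\ \ {-N}\,]$ has rank $n$. Hence $S^{11}$ is invertible, and $N(S)\doteq-(S^{11})^{-1}S^{12}$ is continuous on $\mathscr C$.

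Let $\Gamma_k$ be the given root of order $k$, and let $S_k\doteq\Phi(\Gamma_k)$. By (5), $(\Gamma_k^{\circledast j})^{22}$ increases to $\Lambda^{22}$ as $j$ increases to $k$. By (4), it follows that

$$S_k^j\in\mathscr C,\qquad N(S_k^i)\le N(S_k^j),\qquad0\le i\le j\le k.\tag{18}$$

*A limit group.* Pass to a subsequence along which the groups $\{(j/k,S_k^j)\mid j\in\mathbb Z\}$ converge in the Painlevé–Kuratowski sense [12, Theorem 4.18]. Their limit $\mathscr G$ is a closed set that contains every cluster point of a sequence drawn from these groups, and each of its points is the limit of such a sequence. It is therefore a closed abelian subgroup of $\mathbb R\times\mathrm{Sp}(2n,\mathbb R)$.

By (8) and $S_k^k=\Sigma$, the matrices $S_k^j$ are uniformly bounded when $j/k$ is bounded. Hence the projection $\mathscr G\to\mathbb R$ is onto and has compact kernel. As $\mathscr G$ is a Lie group with countably many components, its identity component cannot project to $\{0\}$. There is thus a Hamiltonian matrix $\mathcal F$ with $(t,e^{\mathcal Ft})\in\mathscr G$ for all $t\in\mathbb R$.

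Taking limits in (18) shows that any $(t,S),(\tilde t,\tilde S)\in\mathscr G$ with $0<t<\tilde t<1$ satisfy $S,\tilde S\in\mathscr C$ and $N(S)\le N(\tilde S)$. In particular, if $(0,Z)\in\mathscr G$, then

$$0\le N(Ze^{\mathcal Ft})\le N(e^{2\mathcal Ft}),\qquad0<t<\tfrac12 .$$

Letting $t\to0$ gives $Z^{12}=0$.

*The generator.* As each $k$ is even, the matrices $S_k^{k/2}$ have a cluster point $S$, with $(\frac12,S)\in\mathscr G$ and $S^2=\Sigma$. Put $Z\doteq Se^{-\mathcal F/2}$. Then $(0,Z)\in\mathscr G$, the matrix $Z$ commutes with $\mathcal F$, and $\Sigma=Z^2e^{\mathcal F}$.

Since $Z$ lies in a compact group, it is diagonalizable with eigenvalues of modulus one. Let $\mathcal K$ act as $2\mathrm i\theta$ on the eigenspace of $e^{\mathrm i\theta}$ for $|\theta|<\pi$, and as zero on the eigenspace of $-1$. Then $e^{\mathcal K}=Z^2$, and $\mathcal K$ is a real polynomial in $Z$. Hence $\mathcal K^{12}=0$, and $\mathcal K$ commutes with $\mathcal F$. It is also Hamiltonian, because the symplectic form pairs only eigenspaces of $Z$ with reciprocal eigenvalues, on which $\mathcal K$ takes opposite values.

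Put $\mathcal H\doteq\mathcal K+\mathcal F$ and $\Sigma_t\doteq e^{\mathcal Kt}e^{\mathcal Ft}$, so that $\Sigma_1=\Sigma$. Left multiplication by a block lower triangular symplectic matrix preserves $\mathscr C$, so $\Sigma_t\in\mathscr C$ for $t\in[0,1]$. Consequently,

$$-\mathcal H^{12}=\lim_{t\downarrow0}N(\Sigma_t)/t\ge0,$$

and $\mathcal H$ has the form (7). As $\Sigma_t^{11}$ is invertible on $[0,1]$, the solution of (1) with $P_0=0$ exists there. Its gramian in (14) is $N_1=\bar N>0$, so $(A,B)$ is controllable. The DRE is therefore admissible on $[0,1]$, and $\Lambda_1=\Lambda$. ∎

### D. Proof of Theorem III.4 for $n=2$

Let $\Lambda$ have roots of infinitely many even orders. Put $F\doteq\Lambda^{12}$, $F_s\doteq\frac12(F+F')$, $W\doteq-(\Lambda^{11}+\Lambda^{22})$ and $\Sigma\doteq\Phi(\Lambda)$, and let $J$ be as in Remark II.3. As $\Lambda$ has a square root, (5) gives $\det F>0$.

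By (3), $\Sigma(y,q)=\mu(y,q)$ holds exactly when

$$q=-(\mu F'+\Lambda^{22})y,\qquad(\mu^2F'-\mu W+F)y=0 .$$

Every eigenspace thus has dimension at most two. In view of case (b), it may be assumed that some $\mu\in\mathbb C$ has a two-dimensional eigenspace. Then $\mu^2F'-\mu W+F=0$, whose symmetric and skew parts give

$$W=(\mu+\mu^{-1})F_s,\qquad(\mu^2-1)(F-F')=0.\tag{19}$$

*Case 1: $F_s$ is definite or zero.* After a congruence, $F=e^{\theta J}$ and $W=wI$ with $\theta,w\in\mathbb R$.

Suppose that $w>-2$. Choose a real $\kappa<\pi^2$ with $2\cos\sqrt\kappa=w$. Put $\rho\doteq\sqrt\kappa/\sin\sqrt\kappa>0$, interpreting such quotients by continuity at $\kappa=0$. The DRE with $A=-\theta J$, $BB'=\rho I$ and $Q=(\kappa/\rho)I$ has

$$\Sigma_t^{11}=\Sigma_t^{22}=\cos(t\sqrt\kappa)\,e^{\theta Jt},\qquad\Sigma_t^{12}=-\frac{\sin(t\sqrt\kappa)}{\sin\sqrt\kappa}\,e^{\theta Jt}.$$

It is admissible on $[0,1]$, and by (4) its matrix $\Lambda_1$ has the same pair $(F,W)$. Hence $\Lambda$ is embeddable.

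Suppose instead that $w\le-2$. If $F\ne F'$, then (19) would give $|w|=2|\cos\theta|<2$. So $F=\pm I$, and up to equivalence $G_\Lambda(x,y)=\frac12|y-\sigma x|^2$ for a real $\sigma\ne0$. The plane $\{q=0\}$ is then the eigenspace of $\Sigma$ for $1/\sigma$.

Let $\Gamma$ be a root of order $k\ge3$. The matrix $S\doteq\Phi(\Gamma)$ commutes with $\Sigma$, and so preserves this plane. By (3), the gradient of $G_\Gamma$ vanishes on $\{x=S^{11}y\}$, so that

$$G_\Gamma(x,y)=\tfrac12(x-S^{11}y)'\,\Gamma^{11}(x-S^{11}y).$$

As $G_\Lambda$ takes positive values, $v'\Gamma^{11}v>0$ for some $v$. The sequences with $z_k=0$ and $z_{j-1}-S^{11}z_j\in\mathbb Rv$ form a $k$-dimensional space on which $\mathcal J_\Gamma$ is positive definite. Since $k>2$, some nonzero such sequence has $z_0=0$. This contradicts $G_\Lambda(0,0)=0$ in (2), so $w\le-2$ cannot occur.

*Case 2: $F_s\ne0$ and $\det F_s\le0$.* As $\det F>0$, the matrix $F$ is not symmetric, and (19) gives $\mu=\pm1$. After a congruence, $F=F_s+\mu J$, so that $\det F=1+\det F_s\in(0,1]$.

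Put $E\doteq\mu I+2(F')^{-1}J$. Since $\operatorname{tr}((F')^{-1}J)=-2\mu/\det F$,

$$\det E=1,\qquad\operatorname{tr}(-\mu E)=4/\det F-2\ge2 .$$

Thus $-\mu E$ has positive eigenvalues. It is not the identity, because $F_s\ne0$.

Introduce coordinates by $(x,p)=(\alpha+\beta,\,J(\alpha-\beta))$. The symplectic form $x'\tilde p-p'\tilde x$ becomes $2\alpha'J\tilde\alpha-2\beta'J\tilde\beta$. For $E_1,E_2\in\mathrm{SL}(2,\mathbb R)$, the map $\langle E_1,E_2\rangle:(\alpha,\beta)\mapsto(E_1\alpha,E_2\beta)$ is therefore symplectic. In the original coordinates,

$$\langle E_1,E_2\rangle^{12}=\tfrac12(E_2-E_1)J.\tag{20}$$

By (4) and (20), the kernel of $\langle\mu I,E\rangle$ has the same $F$ as $\Lambda$. This map has a two-dimensional eigenspace for $\mu$, so by (19) its kernel also has the same $W$. It may thus be assumed that $\Sigma=\langle\mu I,E\rangle$.

A real square root of $\Sigma$ preserves the $\beta$-plane, which is a spectral subspace. Hence $E$ has a real square root. A nonscalar $2\times2$ matrix with negative eigenvalues has none, so $\mu=-1$. Consequently, $E=e^{K_2}$ with $K_2$ traceless and having real eigenvalues.

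The matrix $Y_2\doteq K_2J$ is symmetric, with $\det Y_2\le0$. In an orthonormal eigenbasis of $Y_2$ whose first eigenvalue is nonpositive, take $Y_1\doteq\operatorname{diag}(\pi/\lambda,\pi\lambda)$, with $\lambda>0$ so large that $Y_1>Y_2$. Put $K_1\doteq Y_1J'$, so that $K_1^2=-\pi^2I$ and $e^{K_1}=-I$. The group

$$\Sigma_t\doteq\langle e^{K_1t},e^{K_2t}\rangle$$

satisfies $\Sigma_1=\Sigma$. By (20), its generator has $-\mathcal H^{12}=\frac12(Y_1-Y_2)>0$.

It remains to show that $e^{K_1t}v\ne e^{K_2t}v$ for $v\ne0$ and $0<t\le1$. Let $\phi_i(t)$ be the clockwise angle through which $e^{K_it}v$ has turned. At a unit vector $u$, the clockwise angular velocity is $(J'u)'Y_i(J'u)$. Comparison of scalar differential equations therefore gives $\phi_1(t)>\phi_2(t)$. Also $\phi_1(t)\le\pi$, while $\phi_2(t)>-\pi$ because the second flow has an invariant line. Hence $0<\phi_1(t)-\phi_2(t)<2\pi$, and the two vectors differ. By (20) and Lemma II.2, $\Lambda$ is embeddable. ∎

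### E. Proof of Theorem V.1

The reduction is from monotone 3-satisfiability, which is NP-complete [13, Problem LO2]. Each clause has three literals, not necessarily distinct, and is either *positive* (no literal is negated) or *negative* (all are negated).

*Step 1: a labelling problem.* Form a graph with a *leaf* for each occurrence of a variable, a *centre* for each clause, and two further nodes $o_+,o_-$. Its weighted edges are as follows.

- Each centre is joined to its three leaves, with weight $1/8$.
- The leaves of each variable are joined in a path, with weights $1/4$.
- The node $o_+$ and the positive centres are joined in a path, with weights $1/4$. The same is done for $o_-$ and the negative centres.
- The nodes $o_+$ and $o_-$ are joined, with weight $1/4$.

Let $Y\in\mathbb S^{\nu\times\nu}$ be the weighted adjacency matrix, where $\nu$ is the number of nodes. Its row sums are less than one, so $\|Y\|\le1$.

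Assign the residue $r_u=0$ to the leaves, $r_u=3$ to $o_+$ and the positive centres, and $r_u=5$ to $o_-$ and the negative centres. A *labelling* is an integer vector $\ell$ with $\ell_u\equiv r_u\pmod 8$. It defines a real skew-symmetric matrix $Z_\ell$ with entries $(\ell_u-\ell_v)Y_{uv}$.

Suppose that the formula is satisfiable. Take $\ell_u=r_u$, except that the leaves of false variables are labelled $8$. The path edges then contribute nothing, so $Z_\ell$ is a direct sum of one block for each clause and a block of norm $1/2$ for $o_\pm$. A true literal is at distance $3$ from its centre, and a false one is at distance $5$. Hence

$$\|Z_\ell\|\le\sqrt{9+25+25}\,/\,8<0.961.\tag{21}$$

Conversely, suppose that $\|Z_\ell\|<\sqrt{75}/8$. Labels then differ by less than $5$ across each edge of weight $1/4$. They are therefore constant along the paths, and $\ell_{o_-}-\ell_{o_+}=2$. After a common shift by a multiple of $8$, the centres have labels $3$ and $5$.

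The row of $Z_\ell$ at a centre has Euclidean norm below $\sqrt{75}/8$, so one of its leaves is at distance less than $5$. That leaf has label $0$ in a positive clause, and label $8$ in a negative one. Declaring a variable true exactly when its label is $0$ satisfies the formula. For an unsatisfiable formula, every labelling therefore has

$$\|Z_\ell\|\ge\sqrt{75}/8>1.08.\tag{22}$$

*Step 2: the kernel.* Identify $\mathbb C^\nu$ with $\mathbb R^n$, $n=2\nu$, so that conjugate transposition becomes transposition. Let $\epsilon\doteq1/100$, and fix $\theta$ with $e^{\mathrm i\theta}=(3+4\mathrm i)/5$. Define

$$\Pi\doteq I+\epsilon Y,\qquad\Omega\doteq\operatorname{diag}\big(e^{\mathrm i(\theta+\pi r_u/4)}\big),\qquad T\doteq e^{-D}\Omega,\qquad V\doteq\Pi-T\Pi T'.$$

Here $D=\operatorname{diag}(a_u)$, with distinct $a_u\in[\pi\epsilon/8,\ 1.01\pi\epsilon/8]$ chosen to make $T$ rational. This can be done in polynomial time. Indeed, each diagonal entry of $T$ is a positive multiple of one of three fixed Gaussian integers, and the multiplier ranges over a fixed interval.

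To see that $V>0$, write

$$V=(\Pi-e^{-D}\Pi e^{-D})+e^{-D}(\Pi-\Omega\Pi\Omega')e^{-D}.$$

The first term has diagonal entries at least $0.78\epsilon$ and off-diagonal row sums at most $\epsilon^2$, so it is at least $0.77\epsilon I$. Only edges joining different residues contribute to the second term. These form disjoint three-edge stars and one further edge, so that term has norm at most $2\epsilon\max(\sqrt3/8,\,1/4)=\epsilon/2$.

Hence (13) defines a rational regular $\Lambda$, computable in polynomial time, with $\Lambda^{11}+\Lambda^{22}<0$. The diagonal entries of $T$ are nonreal, with distinct moduli in $(0,1)$. As a real matrix, $T$ thus has distinct nonzero eigenvalues in the open unit disc.

*Step 3: the logarithms.* By (3),

$$\Phi(\Lambda)=\begin{bmatrix}I&\Pi\\0&I\end{bmatrix}\begin{bmatrix}T^{-1}&0\\0&T'\end{bmatrix}\begin{bmatrix}I&-\Pi\\0&I\end{bmatrix}.$$

This matrix has distinct eigenvalues, so every logarithm shares its eigenvectors. Its real Hamiltonian logarithms are therefore exactly

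$$\mathcal H_\ell=\begin{bmatrix}-A_\ell&-R_\ell\\0&A_\ell'\end{bmatrix},\qquad A_\ell\doteq\operatorname{diag}\big(-a_u+\mathrm i(\theta+\pi\ell_u/4)\big),$$

where $\ell$ ranges over the labellings and

$$R_\ell\doteq-(A_\ell\Pi+\Pi A_\ell')=\frac{\pi\epsilon}4\,(I+\Delta-\mathrm iZ_\ell),\qquad\Delta\doteq\frac4{\pi\epsilon}(D\Pi+\Pi D)-I .$$

The choice of $D$ gives $\|\Delta\|\le\epsilon+0.01(1+\epsilon)<0.03$. The Hermitian matrix $\mathrm iZ_\ell$ has extreme eigenvalues $\pm\|Z_\ell\|$.

If the formula is unsatisfiable, (22) shows that no $R_\ell$ is positive semidefinite, so $\Lambda$ is not embeddable. If it is satisfiable, (21) gives a labelling with $R_\ell>0$. The DRE with $A=A_\ell$, $BB'=R_\ell$ and $Q=0$ is then controllable and has the global solution $P_t=0$. It embeds $\Lambda$, and $A_\ell$ is Hurwitz.

Thus $\Lambda$ is embeddable exactly when the formula is satisfiable. By Theorem III.4(a), the same holds for infinite divisibility. ∎

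## REFERENCES

[1] W. M. McEneaney, "A new fundamental solution for differential Riccati equations arising in control," *Automatica*, vol. 44, pp. 920–936, 2008.

[2] P. M. Dower and H. Zhang, "A new fundamental solution for a class of differential Riccati equations," arXiv:1506.00738, 2015.

[3] J. F. C. Kingman, "The imbedding problem for finite Markov chains," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 1, pp. 14–24, 1962.

[4] S. G. Dani and M. McCrudden, "Embeddability of infinitely divisible distributions on linear Lie groups," *Invent. Math.*, vol. 110, pp. 237–261, 1992.

[5] J. Lawson and Y. Lim, "The symplectic semigroup and Riccati differential equations," *J. Dyn. Control Syst.*, vol. 12, pp. 49–77, 2006.

[6] T. T. Georgiou and A. Lindquist, "Dynamic relations in sampled processes," arXiv:1805.02078, 2018.

[7] S. Yakovenko, "Bellman semigroups. Quarante ans d'après," arXiv:2610.41436, 2026.

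[8] H. Heyer, *Probability Measures on Locally Compact Groups*. Springer, 1977.

[9] T. S. Cubitt, J. Eisert, and M. M. Wolf, "The complexity of relating quantum channels to master equations," *Commun. Math. Phys.*, vol. 310, pp. 383–418, 2012.

[10] A. Agrachev, L. Rizzi, and P. Silveira, "On conjugate times of LQ optimal control problems," arXiv:1311.2009, 2013.

[11] L. P. Hansen and T. J. Sargent, "The dimensionality of the aliasing problem in models with rational spectral densities," *Econometrica*, vol. 51, pp. 377–387, 1983.

[12] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*. Springer, 1998.

[13] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.
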